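# Convergence and Nonconvergence of Pareto Cauchy Iterates on Convex Multiobjective Problems, with Consequences for Satisficing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

The multiobjective trust-region method of Villacorta, Oliveira and Soubeyran judges a trial point only by the largest objective. We ask whether its iterates converge when the steps are Pareto Cauchy points, the model matrices are bounded and uniformly positive definite, and the iterates are bounded. With one objective, either convexity or semialgebraicity suffices. We prove that with several objectives the two together do not. For three convex semialgebraic objectives and the identity as model matrix, there is an open set of starting points from which every iteration is very successful and the iterates accumulate on a whole segment. With four objectives this can happen even when the model matrix dominates every Hessian. On the other hand, the iterates converge if the objectives are convex and real analytic on the whole space. For two convex semialgebraic objectives, they converge unless all their accumulation points minimize the largest objective, and this exception does occur with varying model matrices.

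## 1 Introduction

In this work, we study the iterates of the trust-region method introduced in [1] for minimizing $F=(F_1,\dots,F_p)$ over $\mathbb R^n$. It is proved there that the marginal function, which replaces the norm of the gradient, tends to zero. Convergence of the iterates themselves is said to require further assumptions [1, Remark 6.2], but none are proposed.

The basic step of the method, the Pareto Cauchy point, has a feature with no counterpart in the scalar theory [2]. Its direction is a descent direction for all the objectives, while its length and its acceptance are decided by $\phi=\max_iF_i$ alone. The other objectives may therefore increase. We will see that, for uniformly positive definite model matrices and bounded iterates, these increases are summable. Our question is whether they can nevertheless prevent convergence.

We first recall what is known. The acceptance test of [1] reappears in [3, 4], and the complexity of the method on convex problems is studied in [5]. These works concern criticality rather than convergence to a single point. In the scalar case, bounded steepest descent sequences with sufficient decrease converge if the objective is convex [6], analytic [7] or semialgebraic [7, 8]. The convex result extends to several objectives when each of them decreases at every step [9].

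Nonconvergent sequences have been constructed for exact line search on smooth convex functions [10], for the subgradient method [11], and for vector conjugate gradient methods [12]. The functions in these examples are built around a prescribed infinite family of sets or points. Semialgebraicity is the usual hypothesis for excluding such oscillations, see e.g. [13].

Our results concern Pareto Cauchy steps, bounded and uniformly positive definite model matrices $H_k$, and bounded iterates. For twice continuously differentiable objectives we obtain the following.

| Objectives | Number | Iterates |
|---|---|---|
| convex, analytic on $\mathbb R^n$ | any | converge (Theorem 4.1) |
| convex, semialgebraic | 2 | converge, or accumulate only at minimizers of $\phi$ (Theorem 4.2) |
| convex, semialgebraic | 2 | may fail to converge, with varying $H_k$ (Theorem 6.1) |
| convex, semialgebraic | 3 | may fail to converge away from the minimizers of $\phi$, with $H_k$ the identity (Theorem 5.1) |
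| convex, semialgebraic | 4 | the same, with a constant $H_k$ dominating all Hessians (Theorem 5.1) |
| polynomial | 3 | may fail to converge, with $H_k$ the identity (Corollary 5.1) |

We know of no earlier example of this kind with convex semialgebraic objectives. The positive results, unlike that of [9], need no point dominating all the iterates.

Two ideas in the main example come from other fields. An unstable oscillation that moves the iterate back into a stable region is the self-stabilization mechanism described for gradient descent in [14]. A cycle with ever longer pauses appears in the competition model of [15].

The paper is organized as follows. Sections 2 and 3 present the notation and the method. Section 4 contains the convergence theorems, and Sections 5 and 6 the examples. In Section 7 we interpret the results for satisficing processes, and in Section 8 we conclude.

## 2 Preliminaries

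Let $F_i:\mathbb R^n\to\mathbb R$, $i\in I=\{1,\dots,p\}$, be twice continuously differentiable. We write $\preceq$ for the componentwise order and $\mathrm{Id}$ for the identity matrix. As in [1],
$$\phi(x)=\max_{i\in I}F_i(x),\qquad \omega(x)=-\min_{\|d\|\le1}\max_{i\in I}\langle\nabla F_i(x),d\rangle ,$$
and $x$ is Pareto critical if $\omega(x)=0$.

Let $v(x)$ be the element of least norm of $\operatorname{conv}\{\nabla F_i(x):i\in I\}$. It depends continuously on $x$ [16], and it is the only element of this convex hull such that
$$\langle\nabla F_i(x),v(x)\rangle\ge\|v(x)\|^2\quad\text{for all }i\in I.\tag{1}$$
Since $\max_i\langle\nabla F_i(x),d\rangle\ge\langle v(x),d\rangle$, we have $\omega(x)=\|v(x)\|$. If $v(x)\ne0$, the only optimal direction in the definition of $\omega(x)$ is $-v(x)/\|v(x)\|$.

We will use the following elementary fact.

**Lemma 2.1.** *If $\{a_k\}$ is bounded below and $a_{k+1}\le a_k+\varepsilon_k$, where $\varepsilon_k\ge0$ and $\sum\varepsilon_k<\infty$, then $\{a_k\}$ converges.*

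Indeed, $a_k+\sum_{j\ge k}\varepsilon_j$ is nonincreasing.

"Definable" refers to a fixed o-minimal structure on the real field. Semialgebraic sets and functions are the basic example.

**Lemma 2.2.** [17, Chapters 3 and 6]

*i) Every definable family of nonempty sets has a definable selection.*

*ii) A definable function from $]a,b[$ to $\mathbb R$ is monotone on $]a,a+\varepsilon[$ for some $\varepsilon>0$.*

## 3 The Trust-Region Method with Pareto Cauchy Points

Given $x^k$ and a symmetric matrix $H_k$, the model of [1] is
$$m_k(d)=\max_{i\in I}\{F_i(x^k)+\langle\nabla F_i(x^k),d\rangle\}+\tfrac12\langle d,H_kd\rangle .$$

**TRMP Algorithm with Pareto Cauchy points** [1].

**Step 0.** Fix $0<\eta_1\le\eta_2<1$, $0<\gamma_1\le\gamma_2<1$, $x^0$, $H_0$ and $\Delta_0>0$. Put $k=0$.

**Step 1.** If $\omega(x^k)=0$, stop. Otherwise let $d_k$ minimize $m_k$ on the segment $\{-tv(x^k):t\ge0,\ t\omega(x^k)\le\Delta_k\}$.

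**Step 2.** Let
$$\rho_k=\frac{\phi(x^k)-\phi(x^k+d_k)}{m_k(0)-m_k(d_k)} .$$
The next iterate $x^{k+1}$ is $x^k+d_k$ when $\rho_k\ge\eta_1$, and $x^k$ otherwise.

**Step 3.** Take $\Delta_{k+1}$ in $[\Delta_k,\infty[$ if $\rho_k\ge\eta_2$, in $[\gamma_2\Delta_k,\Delta_k]$ if $\eta_1\le\rho_k<\eta_2$, and in $[\gamma_1\Delta_k,\gamma_2\Delta_k]$ otherwise. Choose $H_{k+1}$, increase $k$ by one and return to Step 1.

An iteration with $\rho_k\ge\eta_2$ is called *very successful*. If the algorithm stops, we extend the sequence as a constant one.

**Assumption 1.** *The eigenvalues of all the matrices $H_k$ lie in a fixed interval $[\underline h,\overline h]$ with $\underline h>0$.*

**Assumption 2.** *The sequence $\{x^k\}$ is bounded.*

Assumption 2 holds whenever $\phi$ is coercive. We denote by $\Omega$ the set of accumulation points of $\{x^k\}$.

**Lemma 3.1.** *Suppose that* Assumptions 1 and 2 *hold. Then*

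*i) $\sum_k\|x^{k+1}-x^k\|^2<\infty$;*

*ii) $F(x^k)$ converges to some $F^*\in\mathbb R^p$;*

*iii) every point of $\Omega$ is Pareto critical.*

*Proof.* The function $m_k$ is $\underline h$-strongly convex, and $d_k$ minimizes it on a segment containing $0$. Hence
$$m_k(0)-m_k(d_k)\ge\tfrac12\underline h\|d_k\|^2.\tag{2}$$
Thus $\phi(x^k)-\phi(x^{k+1})\ge\frac12\eta_1\underline h\|x^{k+1}-x^k\|^2$, which gives i).

Let $L$ bound the Hessians on a ball containing the iterates. By (1),
$$F_i(x^{k+1})\le F_i(x^k)+\tfrac12L\|x^{k+1}-x^k\|^2,$$
so ii) follows from Lemma 2.1.

By [1, Lemma 4.1 and Theorem 6.1], $\omega(x^k)\to0$ provided that the Hessians and the matrices $H_k$ are uniformly bounded and $\phi$ is bounded below. We reduce to this case. The left side of (2) is at most $\max_i\|\nabla F_i(x^k)\|\,\|d_k\|$, so all iterates and trial points lie in one ball. Multiplying the objectives by a smooth compactly supported function equal to one near that ball does not change the run. This proves iii). □

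**Lemma 3.2.** *If the objectives are convex and $F(c)\preceq F(x^k)$, then*
$$\|x^{k+1}-c\|^2\le\|x^k-c\|^2+\|x^{k+1}-x^k\|^2 .$$

*Proof.* Convexity gives $\langle\nabla F_i(x^k),c-x^k\rangle\le0$ for all $i$, hence $\langle v(x^k),c-x^k\rangle\le0$. Now expand the left side. □

**Remark 3.1.** If the objectives are convex and none of them ever increases, any $c\in\Omega$ can be used for all $k$. Under Assumptions 1 and 2, Lemma 2.1 then gives $x^k\to c$. This is the argument of [6, 9], and it covers $p=1$. For $p\ge2$ an accumulation point need not dominate the iterates.

## 4 Convergence of the Whole Sequence

An analytic function that is constant on a segment is constant on the line containing it. Rockafellar [18] used this kind of property in convex duality. Here it replaces monotonicity.

**Theorem 4.1.** *Suppose that* Assumptions 1 and 2 *hold, and that each $F_i$ is convex and real analytic on $\mathbb R^n$. Then $\{x^k\}$ converges to a Pareto critical point.*

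*Proof.* The convex set $X=\{x:F(x)\preceq F^*\}$ contains $\Omega$. Take $\hat x$ in its relative interior, write its affine hull as $\hat x+V$, and let $P$ be the orthogonal projection onto $V$. Put $y^k=P(x^k-\hat x)$. Since $\Omega\subset X$,
$$x^k-\hat x-y^k\to0.\tag{3}$$
It is therefore enough to prove that $\{y^k\}$ converges. Let $I'=\{i:F_i(\hat x)<F_i^*\}$.

If $i\notin I'$, then $F_i$ attains its maximum over $X$ at a relative interior point. So it is constant on $X$ and, by analyticity, on $\hat x+V$. For all $x\in\mathbb R^n$ and $e\in V$,
$$F_i^*=F_i(\hat x+e)\ge F_i(x)+\langle\nabla F_i(x),\hat x+e-x\rangle .$$
As $e$ is arbitrary, $P\nabla F_i(x)=0$ for every $x$.

If $i\in I'$, then $\langle\nabla F_i(x^k),x^k-\hat x\rangle\ge F_i(x^k)-F_i(\hat x)$, and the right side has a positive limit. By (3), there is $c>0$ such that $\langle\nabla F_i(x^k),y^k\rangle\ge c$ for all $i\in I'$ and all large $k$.

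Write $x^{k+1}=x^k-\sum_i\tau_{ki}\nabla F_i(x^k)$ with $\tau_{ki}\ge0$, and put $\sigma_k=\sum_{i\in I'}\tau_{ki}$. If $G$ bounds the gradients along the sequence, then $\|y^{k+1}-y^k\|\le G\sigma_k$. For large $k$,
$$\|y^{k+1}\|^2\le\|y^k\|^2-2c\sigma_k+G\sigma_k\|x^{k+1}-x^k\|\le\|y^k\|^2-c\sigma_k .$$
Thus $\sum\sigma_k<\infty$, and $\{y^k\}$ converges. The limit of $\{x^k\}$ is Pareto critical by Lemma 3.1. □

For two objectives we apply Lemma 3.2 with a center that moves along a definable curve.

**Theorem 4.2.** *Suppose that* Assumptions 1 and 2 *hold, that $p=2$, and that $F_1,F_2$ are convex and definable. Then $\{x^k\}$ converges to a Pareto critical point, or every point of $\Omega$ minimizes $\phi$ on $\mathbb R^n$. In particular, $\{x^k\}$ converges if $\phi$ has at most one minimizer.*

*Proof.* Suppose first that $F_1^*=F_2^*$, and let $\bar x\in\Omega$. By Lemma 3.1 and convexity, $\bar x$ minimizes some convex combination $\lambda_1F_1+\lambda_2F_2$. This combination is at most $\phi$ everywhere and equals $\phi$ at $\bar x$. So $\bar x$ minimizes $\phi$.

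Otherwise we may assume $F_1^*>F_2^*$. For large $k$, the sequence $s_k:=F_1(x^k)=\phi(x^k)$ is nonincreasing, with limit $F_1^*$.

Fix $\varepsilon>0$. Let $U$ be a finite union of closed balls of radius $\varepsilon$, centered in $\Omega$, whose interiors cover $\Omega$. Then $x^k\in U$ for large $k$. By Lemma 2.2 i), there is a definable map
$$c(s)\in\operatorname{argmin}\{F_2(x):x\in U,\ F_1(x)\le s\},\qquad s\ge F_1^* .$$
Put $c^k=c(s_k)$. By Lemma 2.2 ii), each coordinate of $c^k$ is eventually monotone. Hence $\sum\|c^{k+1}-c^k\|<\infty$ and $c^k\to c^*\in U$.

For large $k$, the point $x^k$ is feasible in the problem defining $c^k$, so $F(c^k)\preceq F(x^k)$. Lemma 3.2 gives
$$\|x^{k+1}-c^{k+1}\|^2\le\|x^k-c^k\|^2+\|x^{k+1}-x^k\|^2+2\operatorname{diam}(U)\|c^{k+1}-c^k\| .$$
By Lemma 2.1, $\|x^k-c^*\|$ converges. So all points of $\Omega$ are at the same distance from $c^*$, and this distance is at most $\varepsilon$ because $c^*\in U$. Thus $\operatorname{diam}\Omega\le2\varepsilon$ for every $\varepsilon>0$. □

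## 5 Is Convexity Enough?

We now show that Theorem 4.2 fails for three objectives, and that Theorem 4.1 fails if analyticity is required only near the iterates. We start with a lemma that extends certain degenerate functions to convex ones.

**Lemma 5.1.** *Let $\kappa>0$, let $\ell$ be a linear form on $\mathbb R^m$, and let*
$$Q(z,\theta)=\tfrac12\ell(z)^4\theta^2+B(z)\theta+C(z).$$
*Suppose that $B$ and $C$ are semialgebraic $C^2$ functions that vanish at $0$ together with their first and second derivatives. Suppose also that $B=O(\ell^2\|z\|^2)$ and $\nabla B=O(\ell^2\|z\|)$ near $0$. Then there are $\delta>0$ and a convex, coercive, semialgebraic $C^2$ function $g$ on $\mathbb R^{m+1}$ such that $\|\nabla^2g\|\le2\kappa$, $g\ge\frac\kappa4\|z\|^2$, and*
$$g=\tfrac\kappa2\|z\|^2+Q\quad\text{whenever }\|z\|\le\delta,\ |\theta|\le2.\tag{4}$$

*Proof.* Let $\chi:\mathbb R\to[0,1]$ be a piecewise polynomial $C^2$ function, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. As $\chi\ge0$, Taylor's formula gives $(\chi')^2\le2\chi\sup|\chi''|$. Let $\Lambda$ vanish on $[-2,2]$ and satisfy $\Lambda''(\theta)=\min\{1,\max\{|\theta|-2,0\}\}$. Define
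$$g=\tfrac\kappa2\|z\|^2+\kappa\Lambda(\theta)+R,\qquad R=\chi(\|z\|/\delta)\,\chi(\theta/3)\,Q .$$

For $\|z\|\le2\delta$, the functions $\ell^4,B,C$ are $o(\delta^2)$, their gradients are $o(\delta)$ and their Hessians are $o(1)$ as $\delta\to0$. So $\|\nabla^2R\|\le\kappa/2$ everywhere if $\delta$ is small. This gives $\|\nabla^2g\|\le2\kappa$ and $g\ge\frac\kappa4\|z\|^2+\kappa\Lambda$. It also shows that $\nabla^2g$ is positive definite for $|\theta|\ge3$.

For $|\theta|\le3$, write $\chi$ for $\chi(\|z\|/\delta)$. Then $\partial_\theta R=\chi(\ell^4\theta+B)$ and $\partial^2_\theta R=\chi\ell^4$. Moreover,
$$\|\nabla_z\partial_\theta R\|=O\big(\delta\ell^2(|\chi'|+\chi)\big)\le K\delta\sqrt\chi\,\ell^2,$$
with $K$ independent of $\delta$. The quadratic form of $\nabla^2g$ at a vector $(\zeta,\tau)$ is thus at least
$$\tfrac\kappa2\|\zeta\|^2-2K\delta\sqrt\chi\,\ell^2\|\zeta\||\tau|+\chi\ell^4\tau^2 .$$
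This is nonnegative once $K^2\delta^2\le\kappa/2$. □

**The objectives.** Fix $h\ge1$, and put $\kappa=1/h$ and $b=2-\kappa\in[1,2[$. The variable is $x=(z,\theta)\in\mathbb R^5$, where $z=(q_1,q_2,w_1,w_2)$. Let $s=q_1+q_2$, $u_j=w_j^2$, and
$$\mu_1=(q_1-q_2)(7q_2-4q_1),\qquad \mu_2=(q_2-q_1)(7q_1-4q_2),$$
$$Q=\tfrac12\sum_{j=1}^2(\mu_j-b\kappa q_j)w_j^2+\tfrac12s^2(s\theta-q_1+q_2)^2 .$$
Lemma 5.1 applies with $\ell=s$ and $B=-s^3(q_1-q_2)$. With the resulting $g$, define
$$F_j=-q_j+\tfrac b2(w_1^2+w_2^2+w_j^2)+g\quad(j=1,2),\qquad F_3=1+s+g,\qquad F_4=hF_3.\tag{5}$$
These functions are convex, coercive and semialgebraic, and $\|\nabla^2F_i\|\le2b+2\kappa=4$. We take $H_k=h\,\mathrm{Id}$ for all $k$. In the rest of this section, the constants in $O(\cdot)$ depend only on $h$, and a superscript $+$ denotes the next iterate.

**Lemma 5.2.** *There is $\delta_1>0$ with the following property. If the current iterate satisfies $\|z\|\le\delta_1$, $|\theta|\le1$ and $w\ne0$, and the radius is at least $\Delta_0$, then the iteration is very successful, $x^+=x-v(x)$, and*
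$$q_j^+=q_j-bA_ju_j,\qquad w_j^+=(1-A_j)w_j,\qquad\theta^+=\theta-s^3(s\theta-q_1+q_2),\tag{6}$$
*where*
$$A_j=\frac{2+\mu_j+b\,\partial_{q_j}Q}{1+b^2u_j}.$$

*Proof.* Define $\lambda_1,\lambda_2,\lambda_3$ by $\sum\lambda_i=1$ and $\lambda_j-\lambda_3=\partial_{q_j}g-bA_ju_j$ for $j=1,2$. For small $z$ they are close to $1/3$, hence positive. Let $\bar v=\sum_{i\le3}\lambda_i\nabla F_i$.

The $q_j$-component of $\bar v$ is $bA_ju_j$. Since $2\lambda_1+\lambda_2=1+\lambda_1-\lambda_3$, its $w_1$-component is $w_1$ times
$$\kappa+\mu_1-b\kappa q_1+b(1+\kappa q_1+\partial_{q_1}Q-bA_1u_1)=A_1 .$$
The same computation applies to $w_2$. Thus
$$\bar v=(bA_1u_1,\ bA_2u_2,\ A_1w_1,\ A_2w_2,\ \partial_\theta Q).$$
This vector is orthogonal to both
$$\nabla F_3-\nabla F_1=(2,1,-2bw_1,-bw_2,0)\quad\text{and}\quad\nabla F_3-\nabla F_2=(1,2,-bw_1,-2bw_2,0).$$
Hence $\langle\nabla F_i,\bar v\rangle=\|\bar v\|^2$ for $i\le3$, and $\langle\nabla F_4,\bar v\rangle=h\|\bar v\|^2$. By (1), $\bar v=v(x)$. Note that $0<\omega(x)=O(\|z\|)$.

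For small $z$, $F_3$ is close to $1$ while $F_1$ and $F_2$ are close to $0$. So $\phi=F_4$, and for $0\le t\le2$,
$$m_k(-tv)=F_4(x)-ht\omega^2+\tfrac12ht^2\omega^2 .$$
As $m_k$ is strictly convex, its minimizer on the ray is $t=1$. This step lies in the trust region if $\delta_1$ is small. Finally, (4) gives $\|\nabla^2F_4\|\le1+O(\|z\|)$ along the step, so
$$\rho_k\ge\frac{h-\frac12-O(\|z\|)}{h/2}\ge1-O(\|z\|)\ge\eta_2 .\qquad\square$$

From (6) we obtain the exact identity
$$b(u_j^+-u_j)=(A_j-2)(q_j-q_j^+).\tag{7}$$

**One stage of the oscillation.** The coordinate $w_j$ changes sign at every step, and its size grows when $A_j>2$. Suppose that $q_1$ is somewhat larger than $q_2$ and that $w_1$ is tiny. There is first a long wait, during which $\theta$ approaches $(q_1-q_2)/s>0$. Then a burst of $w_1$ carries $q_1$ below $q_2$. Meanwhile $w_2$ has become tiny, so the process restarts with the indices exchanged.

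To make this precise, let $\mathscr S_1(r)$, for $r>0$, be the set of points such that
$$q_2=r,\qquad\tfrac43\le q_1/r\le\tfrac32,\qquad0<u_1\le r^4e^{-1/r^2},\qquad0<u_2\le r^4,\qquad|\theta|\le1 .$$
Define $\mathscr S_2(r)$ by exchanging the indices $1$ and $2$. For small $r$, both sets are contained in
$$\mathscr R(r)=\{x:\ r/2\le q_j\le3r/2,\ 0<u_j\le r^3\ (j=1,2),\ |\theta|\le1\}.$$

**Proposition 5.1.** *There is $r_0>0$ with the following property. Suppose that an iterate lies in $\mathscr S_1(r)$, with $r\le r_0$ and radius at least $\Delta_0$. Then the sequence stays in $\mathscr R(r)$, with very successful iterations, until it reaches $\mathscr S_2(r')$ for some $r'\in[2r/3,3r/4]$. On the way, some iterate has $\theta\ge1/9$. The same holds with the indices exchanged and $\theta\le-1/9$.*

*Proof.* The map (6) commutes with exchanging the indices and changing the sign of $\theta$, so we prove only the first statement. We renumber the given iterate as $x^0$ and take $r$ small throughout.

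On $\mathscr R(r)$, Lemma 5.2 applies, so the radius does not decrease, and
$$A_j=2+\mu_j+O(r^3),\qquad\log\frac{u_j^+}{u_j}=2\mu_j+O(r^3)=O(r^2),\qquad u_j\le q_j-q_j^+\le5u_j.\tag{8}$$
Also
$$\theta^+=(1-s^4)\theta+s^4\,\frac{q_1-q_2}{s}.\tag{9}$$
Hence a step from $\mathscr R(r)$ decreases $q_j$, keeps $u_j>0$, and keeps $|\theta|\le1$.

Put $\xi=q_1^0/r\in[4/3,3/2]$ and $f(y)=(y-1)(7-4y)$. Then $\mu_1=q_2^2f(q_1/q_2)$ and $\frac12\le f(\xi)\le\frac9{16}$.

a) *The wait.* Let $T$ be the first index at which one of the following inequalities fails:
$$u_1\le r^4,\qquad q_1\ge\xi r-13r^2,\qquad q_2\ge r-7r^2 .$$
By induction, for $k<T$ we have $x^k\in\mathscr R(r)$, $u_2^k\le r^4$, and
$$A_1-2=r^2\big(f(\xi)+O(r)\big)\ge\frac{r^2}3,\qquad 2-A_2=r^2\big((\xi-1)(7\xi-4)+O(r)\big)\ge\frac{r^2}3 .$$
So $u_2$ decreases and $u_1$ grows geometrically. Thus $T$ is finite, and $u_1^T\le2r^4$ by (8). Summing (7), we get
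$$q_1^0-q_1^T\le3b\,u_1^T/r^2\le12r^2,\qquad q_2^0-q_2^T\le3b\,u_2^0/r^2\le6r^2 .$$
Hence it is the first inequality that fails at $T$. Therefore
$$r^{-2}\le\log(u_1^T/u_1^0)=2Tr^2\big(f(\xi)+O(r)\big),$$
and in particular $T\ge1/(2r^4)$. Similarly,
$$\log(u_2^0/u_2^T)=2Tr^2\big((\xi-1)(7\xi-4)+O(r)\big).$$
Since $(7\xi-4)/(7-4\xi)\ge16/5$, these two relations give
$$u_2^T\le r^4e^{-3.1/r^2}.\tag{10}$$

For $k<T$ we have $s\ge2r$ and $(q_1-q_2)/s\ge\frac17-O(r)\ge\frac18$. The product of the $T$ factors $1-s^4$ in (9) is at most $e^{-16r^4T}\le e^{-8}$. Consequently
$$\theta^T\ge\tfrac18-\tfrac98e^{-8}>\tfrac19 .$$

b) *The burst.* Let $T'>T$ be the first index at which one of the following inequalities fails:
$$r^4/16<u_1\le r^3,\qquad q_1\ge3r/5,\qquad u_2\le r^4,\qquad q_2\ge r-7r^2.\tag{11}$$
All of them hold at $T$, and $x^k\in\mathscr R(r)$ for $T\le k<T'$. By (8), each of these steps lowers $q_1$ by at least $r^4/16$, so $T'-T=O(r^{-3})$. By (8) and (10), for $T\le k\le T'$,
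$$u_2^k\le r^4e^{-3.1/r^2+O(1/r)}\le\frac{r^4}{16}e^{-3/r^2},\qquad q_2^T-q_2^k=O\big(re^{-3/r^2}\big)\le r^2.\tag{12}$$
Thus the last two inequalities in (11) still hold at $T'$.

Put $y_k=q_1^k/r$. For $T\le k<T'$ we have $q_2^k=r+O(r^2)$, so
$$A_1-2=r^2\big(f(y_k)+O(r)\big).\tag{13}$$
The numbers $y_k$ decrease in steps of size $O(r^2)$, from $y_T=\xi+O(r)$ to a value not less than $1/2$. Summing (7) therefore gives a Riemann sum for $f$. Since $u_1^T\le2r^4$, we obtain, with $y=y_{T'}$,
$$b\,u_1^{T'}=r^3\big(E(\xi)-E(y)+O(r)\big),\qquad E(y):=\int_1^yf=\tfrac32(y-1)^2-\tfrac43(y-1)^3.\tag{14}$$
The function $E$ decreases on $]-\infty,1]$, vanishes at $1$, and increases on $[1,3/2]$. Moreover,
$$E(\tfrac34)=\tfrac{11}{96}<\tfrac{19}{162}=E(\tfrac43)\le E(\xi)\le E(\tfrac32)=\tfrac5{24}<\tfrac{35}{162}=E(\tfrac23).\tag{15}$$
As $E(y)\ge0$, (14) gives $u_1^{T'}\le r^3$. As $u_1^{T'}>0$, (14) and (15) give $y>2/3$. The only inequality of (11) that can fail at $T'$ is thus the lower bound on $u_1$, that is, $u_1^{T'}\le r^4/16$.

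c) *The new state.* By (14), $E(y)=E(\xi)+O(r)$. The last step decreased $u_1$, so (7) and (13) give $f(y_{T'-1})\le O(r)$. Since $f(t)\ge t-1$ on $[1,3/2]$, it follows that $y\le1+O(r)$. Together with the strict inequalities in (15), this places $y$ in a compact subinterval of $]2/3,3/4[$ that does not depend on $r$ or $\xi$.

Put $r'=q_1^{T'}=yr$. Then
$$q_2^{T'}/r'=(1+O(r))/y\in[\tfrac43,\tfrac32],\qquad 0<u_1^{T'}\le r^4/16\le(r')^4 .$$
Finally, $1/(r')^2\le3/r^2$, so (12) gives $0<u_2^{T'}\le(r')^4e^{-1/(r')^2}$. Hence $x^{T'}\in\mathscr S_2(r')$. □

We can now prove our main result.

**Theorem 5.1.** *Let $h\ge1$ and $H_k=h\,\mathrm{Id}$. The objectives* (5) *are convex, coercive, semialgebraic $C^2$ functions on $\mathbb R^5$, with Hessians of norm at most $4$. For every choice of $\eta_1,\eta_2,\gamma_1,\gamma_2$ and $\Delta_0$, there is a nonempty open set of starting points from which*

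*i) every iteration is very successful;*

*ii) the sequence is bounded, and $\Omega$ contains the segment $\{0\}\times[-1/9,1/9]$;*

*iii) no point of $\Omega$ minimizes $\phi$.*

*For $h=1$ we have $F_4=F_3$, so these conclusions hold with three objectives.*

*Proof.* The union of the sets $\mathscr S_1(r)$, $0<r\le r_0$, has nonempty interior. Start in this interior and apply Proposition 5.1 repeatedly. This gives i).

The scales $r$ decrease geometrically, so $z^k\to0$, while $|\theta^k|\le1$. We have $\theta^k\ge1/9$ infinitely often, $\theta^k\le-1/9$ infinitely often, and $\theta^{k+1}-\theta^k\to0$. This gives ii).

Near any point of $\Omega$ we have $\phi=F_4$, and at that point $\nabla F_4=h(1,1,0,0,0)\ne0$. This gives iii). □

**Corollary 5.1.** *There are three polynomials of degree six on $\mathbb R^5$ for which the algorithm with $H_k=\mathrm{Id}$ generates bounded nonconvergent sequences from a nonempty open set of starting points.*

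*Proof.* Take $h=1$, and replace $g$ in (5) by the polynomial in (4). The runs above stay in the interior of the set where the two agree. □

**Remark 5.1.** For $h\ge4$, the matrix $H_k$ dominates every Hessian, and $m_k(d)\ge\phi(x^k+d)$ for all $d$. So the failure is not caused by an optimistic model. The length of the Pareto Cauchy step is set by the slope of the largest objective. Here this slope is $h\omega$, which cancels the effect of the large matrix.

## 6 The Exceptional Case for Two Objectives

The second alternative in Theorem 4.2 cannot be removed.

**Theorem 6.1.** *There are two convex, coercive, semialgebraic $C^2$ functions on $\mathbb R^4$, with bounded Hessians, having the following property. For every choice of $\eta_1,\eta_2,\gamma_1,\gamma_2$ and $\Delta_0$, there are $x^0$ and matrices $H_k=t_k^{-1}\mathrm{Id}$, with $t_k\in[1/4,3]$, such that every iteration is very successful and $\{x^k\}$ is bounded but does not converge.*

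*Proof.* Let $z=(q,w_1,w_2)$. Apply Lemma 5.1 with $\kappa=1/10$, $\ell=q$ and $Q=\frac12q^4\theta^2-q^3|q|\theta$, and put
$$F_1=q+w_1^2+g,\qquad F_2=-q+w_2^2+g,\qquad D=F_1-F_2=2q+w_1^2-w_2^2 .$$
Let $\mathscr N=\{x:\phi(x)<\varepsilon,\ |\theta|<1\}$. Since $\phi\ge g\ge\|z\|^2/40$, we can make $z$ as small as we wish on $\mathscr N$ by the choice of $\varepsilon>0$.

At $z=0$ the two gradients are opposite unit vectors. Hence, on $\mathscr N$, we have $3\omega\le\Delta_0$ and $v=\lambda_1\nabla F_1+\lambda_2\nabla F_2$ with weights close to $1/2$. In particular $v\perp\nabla D$. With $a_j=\frac1{10}+2\lambda_j\in[1,\frac65]$, this gives
$$v=\big(a_2w_2^2-a_1w_1^2,\ a_1w_1,\ a_2w_2,\ q^4(\theta-\operatorname{sgn}q)\big),\qquad a_1-a_2=2\big(a_2w_2^2-a_1w_1^2-\partial_qg\big).$$

For $H=t^{-1}\mathrm{Id}$ with $t\le3$, and radius at least $\Delta_0$, the trial point is $x^+=x-tv$ and the model decrease is $t\omega^2/2$. We call this a *$t$-step*. It satisfies $w_j^+=(1-ta_j)w_j$ and
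$$D^+=D+t^2(a_1^2w_1^2-a_2^2w_2^2),\qquad F_j^+\le F_j-t\omega^2+\tfrac1{10}t^2\omega^2+t^2a_j^2w_j^2.\tag{16}$$
Call the step *good* if $\phi^+<\phi-t\omega^2/2$. A good step is very successful. It also stays in $\mathscr N$, because $\theta^+=(1-tq^4)\theta+tq^4\operatorname{sgn}q$.

Since $a_j^2w_j^2\le\omega^2$, (16) shows that every $\frac14$-step with $v\ne0$ is good. Such a step multiplies $w_j$ by a number in $[0.7,0.75]$. Under repeated $\frac14$-steps, $D$ therefore converges, uniformly in the initial point $x\in\mathscr N$. Its limit $D_\infty(x)$ is continuous in $x$, and $q\to D_\infty(x)/2$.

*Claim.* From any $x\in\mathscr N$ with $w_1w_2\ne0$ and $D_\infty(x)>0$, finitely many good steps with $t\in[1/4,3]$ lead, through a point with $\theta>1/2$, to a point with $w_1w_2\ne0$ and $D_\infty<0$.

a) Take $\frac14$-steps. Eventually $q$ is positive and bounded away from zero, and each step multiplies $1-\theta>0$ by $1-q^4/4\ge0.9$. So $\theta\to1$ and $\|w\|/\omega\to0$. Also $a_1-a_2$ has a nonzero limit, because $\partial_qg=q/10+O(|q|^3)$. By (16), we reach a point where $\theta>1/2$, $a_1\ne a_2$, and every step with $t\in[1/4,3]$ is good and leaves $D>0$.

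b) Take $t=1/a_1$. Now $w_1=0$, $w_2\ne0$ and $D>0$.

c) While $w_1=0$, (16) shows that any step with $t\le3$ and $D^+\ge0$ is good, since $\phi=F_1$ at both ends. Take $3$-steps as long as they leave $D\ge0$. Each at least doubles $|w_2|$, so there are finitely many. At the point reached, $D^+=0$ for some $t^*\in[0,3[$.

If $t^*<1/4$, take a $\frac14$-step. Otherwise the $t^*$-step is good, and we take a good step with $t$ slightly larger than $t^*$ and different from $1/a_1$ and $1/a_2$. In both cases we obtain $w_1=0$, $w_2\ne0$ and $D<0$. By (16), $D_\infty\le D<0$.

d) Replace the value $1/a_1$ in b) by a different, nearby value, and keep the later values of $t$. By continuity, the steps remain good, the final point has $D_\infty<0$, and no factor $1-ta_j$ vanishes. So $w_1w_2\neq0$ at the final point, which proves the claim.

The map $(q,w_1,w_2,\theta)\mapsto(-q,w_2,w_1,-\theta)$ exchanges $F_1$ and $F_2$ on the set in (4). Hence the claim also holds with the signs of $D_\infty$ and $\theta$ reversed. When $w=0$ we have $D_\infty=2q$, so a suitable starting point exists by continuity. Alternating the two claims, we obtain a run in $\mathscr N$ with $\theta^k>1/2$ infinitely often and $\theta^k<-1/2$ infinitely often. □

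## 7 Satisficing Processes That Never Settle

In [1, Section 7] the method is read as a dynamic form of Simon's satisficing [19]. A point is a bundle of goods, $F_i$ is an unmet need, and a change is accepted when it reduces the largest unmet need by enough. Convergence of the iterates then means that the agent approaches a fixed bundle.

**1) Stable needs do not imply stable choices.** Under Assumptions 1 and 2, every unmet need converges. In Theorem 5.1 every proposed change is accepted. The consideration costs of [1], namely $\omega(x^k)\min\{\omega(x^k)/(1+\|H_k\|),\Delta_k\}$, even have a finite sum, since $\omega(x^k)=\|x^{k+1}-x^k\|$. Yet the consumption $\theta$ of one good keeps crossing an interval of fixed length.

**2) The number of criteria matters.** Under the same assumptions, an agent with two convex semialgebraic needs can hesitate forever only among bundles that minimize the largest need. With three needs, the hesitation can take place among bundles that do not.

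**3) Small sacrifices sustain the hesitation.** The increases of the neglected needs have a finite sum. By Remark 3.1, the same agent with convex needs would settle if these increases were absent.

## 8 Concluding Remarks

We have considered Pareto Cauchy steps with bounded, uniformly positive definite model matrices and bounded iterates. In this setting, convexity, semialgebraicity and analyticity each guarantee convergence for one objective, and none of them does so for three. Convexity together with analyticity on the whole space guarantees it for any number of objectives. These results are consistent with [1, Theorem 6.1], since $\omega(x^k)\to0$ in all our examples.

We have not treated exact minimizers of the model over the whole trust region, or backtracking steps. We also do not know whether nonconvergence is possible for two convex semialgebraic objectives with a constant model matrix.
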